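\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\infl}{\operatorname{CSIF}}
\begin{document}

\title{The Minimax Rate of Chi-Square Inflation for Robust Wald-type Tests of a High-Dimensional Normal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the chi-square law of a Wald-type statistic must be inflated when a fraction $\eps$ of $n$ observations from $\cN(\theta,I_p)$ comes from an arbitrary distribution. The inflation factor is taken in the worst case over contaminating distributions and linear hypotheses, after discarding an event of probability $(np)^{-100}$. For $\log(np)/n\le\eps\le\eps_0$, where $\eps_0$ is an absolute constant, its minimum over translation equivariant, possibly randomized, estimators is shown to be
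$1+\Theta\{\eps\log(1/\eps)+p/n\}$.
The asymptotic factor of every density power divergence test is at least $1+\eps p$. A variant of our estimator is computable by semidefinite programming, and its factor still tends to one when $\eps\to0$ and $p/n\to0$. A second variant needs only a known bound on the covariance of the clean data. It gives asymptotically chi-square tests of a fixed number of restrictions on a robust centre, for small fixed $\eps$ and $p\log n=o(n)$.
\end{abstract}

\section{Introduction}

Contamination harms a Wald-type test in two ways. It moves the point around which the estimator fluctuates, and it enlarges the fluctuations. The second effect persists even when the first is absent, as happens with symmetric outliers or with two samples that are contaminated alike. It distorts the level if the model variance is used, and it costs power if the variance is estimated.

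Ghosh et al.\ (2016) measured this effect by a chi-square inflation factor, a notion also used by Lindsay (1994). They treated the tests of Basu et al.\ (2016), which are built on the minimum density power divergence estimator (MDPDE), and argued that the derivative of the factor at zero contamination is bounded in normal models. This leaves open how small the factor can be made when the contamination is not infinitesimal and the number $p$ of parameters is large. A bounded influence function is not enough. Its self-standardized norm must reach $\sqrt p$ somewhere (Hampel et al., 1986, Chapter 4), and for the MDPDE this leads to a factor of at least $1+\eps p$, whatever the tuning parameter.

For $p=1$ and symmetric contamination, the smallest asymptotic factor is the minimax variance of Huber (1964), which is $1+\{2+o(1)\}\eps\log(1/\eps)$ as $\eps\to0$. Collins and Wiens (1985) considered multivariate M-estimators. Asymmetric contamination on the line was studied by Collins (1986), Fraiman et al.\ (2001) and Salibian-Barrera and Zamar (2004). Donoho and Montanari (2015) treated Huber's regression estimator with contaminated errors when $p$ is proportional to $n$.

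The literature on high-dimensional robust means has mostly concerned the Euclidean error. Its optimal square is of order $p/n+\eps^2$ (Chen et al., 2018), and this can be approached in polynomial time (Diakonikolas et al., 2019; Lai et al., 2016). Such a guarantee bounds the inflation factor only by a multiple of $p+n\eps^2$. Iverson et al.\ (2026) study how far a robust estimate moves in Euclidean norm when part of the sample is altered. A Wald-type test needs something different, namely fluctuations of order $n^{-1/2}$ in each direction under the contaminated law itself. If a single contrast were fixed in advance, one could project the data and use a univariate method. The difficulty is to serve all contrasts with one estimate.

In this paper we find the order of the unavoidable inflation for a normal mean with identity covariance. For $\log(np)/n\le\eps\le\eps_0$, the minimax factor over equivariant estimators exceeds one by a quantity of order
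\begin{equation}\label{eta}
\eta=\eps\log(1/\eps)+p/n .
\end{equation}
Nothing is assumed about the contaminating distribution. Thus bounded inflation is possible exactly when $p=O(n)$, and inflation can vanish exactly when $\eps\to0$ and $p/n\to0$. In the latter case our estimator behaves, in every direction, like the mean of the uncontaminated observations plus a nonrandom vector. Semidefinite programming suffices to reach both thresholds, that is, a bounded factor for $p\le n$ and a factor tending to one when $\eta\to0$. It also gives a bounded factor for heavy-tailed data with bounded covariance, provided $p\log(np)\le\eps n$. Our estimators are randomized, those for normal data use the value of $\eps$, and the constants are not sharp.

Several ingredients have a history. Reweighting a sample to satisfy a covariance or tail constraint is standard in robust estimation (Diakonikolas et al., 2019; Steinhardt et al., 2018). The stability of Hellinger projections goes back to Beran (1977); see Kitamura et al.\ (2013) for moment constraints. Strongly convex programs and pairwise comparisons have been used to stabilize private estimators (Kothari et al., 2022; Tsfadia et al., 2022; Brown et al., 2023). Continuous random weights are familiar from Rubin (1981). Our main step joins these ideas. We construct an estimator that is Lipschitz in the square roots of the case weights, and show that drawing those square roots uniformly turns this property into a variance bound under the contaminated law.

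Section \ref{s2} defines the inflation factor, and Section \ref{s3} describes the estimators. The minimax rate is established in Section \ref{s4}, and level and power are treated in Section \ref{s5}. Section \ref{s6} gives examples and Section \ref{s7} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{s2}

Let $X_1,\dots,X_n$ be a random sample from a member $G$ of
\[
\cP_\eps=\{(1-\eps)\cN(\theta,I_p)+\eps H:\ \theta\in\mathbb R^p,\ H\text{ any distribution on }\mathbb R^p\}.
\]
We write $\cI$ and $\cO$ for the unobserved sets of indices drawn from the first and second components, and $\bar X_\cI$ for the mean over $\cI$. Means over an empty $\cI$ are set equal to $\theta$. The Euclidean norm, and the size of a set, are denoted by $|\cdot|$, and $v$ is always a unit vector. The letters $C$, $c_*$ and $\eps_0$ denote positive absolute constants, the first two of which may change from line to line. Throughout,
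\begin{equation}\label{range}
n\ge2,\qquad N=np,\qquad \delta=N^{-100},\qquad \frac{\log N}{n}\le\eps\le\eps_0 .
\end{equation}
In particular $n$ is large when $\eps_0$ is small.

An estimator $T$ may use auxiliary random numbers that are independent of the data. It is \emph{equivariant} if, for fixed auxiliary numbers, adding a vector to all observations adds that vector to $T$.

\subsection{The Chi-Square Inflation Factor}

Let $L$ be a $p\times r$ matrix with orthonormal columns. The Wald-type statistic for the restrictions $L^T\theta=l_0$, normalized by the efficient covariance at the model, is
\begin{equation}\label{wald}
W_n=n|L^TT-l_0|^2 .
\end{equation}
If $L^TT$ has mean $l_0$, the ratio of $EW_n$ to the mean of $\chi^2_r$ is $(n/r)\operatorname{trace}\{L^T\Cov(T)L\}$. Its supremum over all hypotheses is $n\lambda_{\max}\{\Cov(T)\}$.

With probability $\eps^n$ every observation is an outlier, so moments alone cannot describe a robust estimator uniformly in $H$. We therefore allow an event of negligible probability to be discarded.

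\begin{definition}
The worst-hypothesis chi-square inflation factor of $T$ at $G$ is
\[
\infl(T,G)=n\inf_Q\lambda_{\max}\{\Cov(Q)\},
\]
where $Q$ ranges over distributions with finite second moments that are within total variation distance $\delta$ of the law of $T$ under $G$.
\end{definition}

As in Section 5 of Ghosh et al.\ (2016), a null hypothesis under a contaminated law refers to the quantity that $T$ estimates. We define this \emph{centre} as a very slightly trimmed mean,
\begin{equation}\label{centre}
t(G)=E[T\mid T\in\mathcal B],\qquad \mathcal B=\{x:P(|T-x|\le N)>1/2\}.
\end{equation}
It exists in all the cases in which we use it, and it may depend on $n$. If $T$ is equivariant, then so is $t$.

\subsection{The Density Power Divergence Tests}

The MDPDE of $\theta$ solves $\sum_i(X_i-\theta)\exp(-\beta|X_i-\theta|^2/2)=0$. For one restriction, the inflation factor of Ghosh et al.\ (2016) is the ratio of the sandwich variance under $G$ to that under the model.

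\begin{proposition}\label{dpd}
Let $\beta>0$ and $\theta=0$, and let $H$ put mass $1/2$ at each of $\pm\beta^{-1/2}v$. Then $0$ is a root of the population equation. At this root, the ratio of sandwich variances for the hypothesis $v^T\theta=0$ is at least $1+\eps p$.
\end{proposition}

\begin{proof}
See Appendix \ref{Adpd}.
\end{proof}

For $p=1000$ and $\eps=0.01$, a nominal $5\%$ test based on this root and the model variance has asymptotic level above $55\%$.

\section{Randomly Weighted Projection Estimators}\label{s3}

Fix tuning constants $\sigma\in\{0,1\}$, $\kappa\ge0$ and $\lambda>0$. One \emph{run} has three steps.

\begin{enumerate}
\item Draw $U_i$ uniformly on $[0,1]$ and $\xi_i\sim\cN(0,\sigma^2I_p)$, all independently. Put $a=U/|U|$ and $Y_i=X_i+\xi_i$.

\item On $n\times n$ matrices define the seminorm
\[
[B]_\kappa=\sup_{v}\Big\{\sum_{i,j}B_{ij}^2\big(|v^T(Y_i-Y_j)|-\kappa\big)_+^2\Big\}^{1/2}.
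\]
Let $B$ be the projection of $aa^T$, in the Frobenius norm $\|\cdot\|_F$, on the closed convex set $\{[\,\cdot\,]_\kappa\le\lambda\}$.

\item Let $b_i$ be the Euclidean norm of row $i$ of $B$, and put $c_i=\min\{a_i,(4b_i-2a_i)_+\}$. Return $\sum_ic_i^2X_i/|c|^2$, or $X_1$ if $c=0$.
\end{enumerate}

Step 2 is a Hellinger projection of the weighted distribution of pairs. Using differences removes the unknown location and keeps the constraint convex. Step 3 restores full weight to the observations that were only slightly reduced. The noise $\xi_i$ affects the weights only. It limits their response to a shift of the outliers relative to the other observations.

Let $k=4\sqrt{\eta/\eps}$, and let $C_1$ be a sufficiently large absolute constant. We use three estimators. The last column defines a number $\rho$ that appears in the bounds.
\[
\begin{array}{lccccc}\hline
&\sigma&\kappa&\lambda&\text{independent runs averaged}&\rho\\\hline
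T^A&1&4k&C_1\sqrt\eta&n&\eta\\
T^B&1&0&2+C_1\sqrt\eta&n&\sqrt\eta\\
T^C&0&0&C_1&1&1\\\hline
\end{array}
\]
All three are equivariant. When $\kappa=0$ the constraint is
\[
\sum_{i,j}B_{ij}^2(Y_i-Y_j)(Y_i-Y_j)^T\preceq\lambda^2I_p .
\]
After introducing variables that bound $B_{ij}^2$ from above, each run of $T^B$ or $T^C$ is a semidefinite program of polynomial size. We claim no efficient algorithm for $T^A$.

\section{The Minimax Inflation Factor}\label{s4}

Our first theorem compares the estimators with the mean that one would use if the outliers were labelled.

\begin{theorem}\label{upper}
Assume (\ref{range}). Let $T=T^A$, or let $T=T^B$ and $p\le n$. For every $G=(1-\eps)\cN(\theta,I_p)+\eps H$,
\begin{equation}\label{main}
\infl(T,G)\le1+C\rho,\qquad |t(G)-\theta|\le C\sqrt{\eps\rho}.
\end{equation}
Moreover, define $\Delta$ by $T-t(G)=\bar X_\cI-\theta+\Delta$. There is an event $\cE$ of probability at least $1-\delta$ such that
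\begin{equation}\label{rem}
E[\Delta\Delta^T;\cE]\preceq\frac{C\rho}{n}I_p ,
\end{equation}
and on $\cE$ we have $|\cO|\le C\eps n$ and $|T-\theta|\le C\{\sqrt{(p+\log n)/n}+\sqrt{\eps\rho}\}$.
\end{theorem}

\begin{proof}
See Appendix \ref{Aupper}.
\end{proof}

For $T^A$ the last bound is of order $\sqrt{(p+\log n)/n}+\eps\sqrt{\log(1/\eps)}$. Its Euclidean error is therefore optimal up to logarithmic factors. The next theorem shows that the order of its inflation cannot be improved, even if no accuracy is required.

\begin{theorem}\label{lower}
Assume (\ref{range}). Every equivariant estimator $T$, randomized or not, satisfies
\[
\sup_{G\in\cP_\eps}\infl(T,G)\ge1+c_*\eta .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{Alower}.
\end{proof}

\begin{corollary}
Under (\ref{range}), with the infimum taken over equivariant estimators,
\[
c_*\Big(\eps\log\frac1\eps+\frac pn\Big)\le
\inf_T\sup_{G\in\cP_\eps}\infl(T,G)-1\le
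C\Big(\eps\log\frac1\eps+\frac pn\Big).
\]
\end{corollary}

The first term comes from Huber's least informative distribution. The second is invisible when $p$ is fixed and $n\to\infty$, and it does not decrease with $\eps$. It comes from a cluster of outliers so rare that it often contributes exactly one observation. That observation cannot be told from the others, yet it always points in roughly the same direction.

\section{Level and Power}\label{s5}

\subsection{The Normal Model}

When $\rho$ is small, the statistic (\ref{wald}) needs no variance correction. Let $\chi_r^2(\omega)$ denote a chi-square variable with $r$ degrees of freedom and non-centrality $\omega$.

\begin{theorem}\label{level}
In the setting of Theorem \ref{upper}, let $L$ and $l_0$ be nonrandom and put $\omega=n|L^Tt(G)-l_0|^2$. Then
\[
\sup_x\big|P(W_n\le x)-P(\chi_r^2(\omega)\le x)\big|\le C(r\rho)^{1/3}.
\]
\end{theorem}

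\begin{proof}
See Appendix \ref{Alevel}.
\end{proof}

Suppose that $r$ is fixed, $\eps\to0$ and $p/n\to0$, however slowly. Then the test of $L^Tt(G)=l_0$ has, uniformly in $H$ and $L$, the limiting level and power that the classical Wald test has on clean data.

\subsection{Heavy Tails and Fixed Contamination}

We now drop normality. Let $\mathcal Q_\eps$ consist of all $G=(1-\eps)F+\eps H$, where $H$ is arbitrary and $F$ has mean $\theta$ and covariance at most $I_p$. Any known positive definite bound on the covariance reduces to this case by a linear transformation.

\begin{theorem}\label{heavy}
Assume (\ref{range}) and $p\log N\le\eps n$. For every $G\in\mathcal Q_\eps$, the estimator $T=T^C$ satisfies $\infl(T,G)\le C$ and $|t(G)-\theta|\le C\sqrt\eps$. There is an event $\cE$ of probability at least $1-\delta$ on which $|T-\theta|\le C\sqrt\eps$, and for which
\[
\sup_vE\big[\{v^T(T-t(G))\}^4;\cE\big]\le C/n^2 .
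\]
\end{theorem}

\begin{proof}
See Appendix \ref{Aheavy}.
\end{proof}

The remaining inflation can be estimated. Split a sample of size $n=Mm$ into $M$ blocks of size $m$. Let $T_j$ be $T^C$ computed on block $j$, and let $t_m(G)$ be its centre. Put $Z_j=L^TT_j+m^{-1/2}\zeta_j$, where the $\zeta_j\sim\cN(0,I_r)$ are independent and serve to exclude singular covariances. With $\bar Z$ and $\widehat\Sigma$ the sample mean and covariance of the $Z_j$, define
\[
\widetilde W_n=M(\bar Z-l_0)^T\widehat\Sigma^{-1}(\bar Z-l_0).
\]

\begin{corollary}\label{blocks}
Let $r$ be fixed, and let $M\to\infty$ with $M\le m$ and $p\log(mp)/m\le\eps\le\eps_0$. Consider any sequences of $G\in\mathcal Q_\eps$ and of hypotheses. If $L^Tt_m(G)=l_0$, then $\widetilde W_n$ converges in law to $\chi^2_r$. If $\sqrt n\,|L^Tt_m(G)-l_0|\to\infty$, then $\widetilde W_n\to\infty$ in probability.
\end{corollary}

\begin{proof}
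See Appendix \ref{Aheavy}.
\end{proof}

For fixed $\eps$, suitable blocks exist whenever $p\log n=o(n)$, after dropping fewer than $M$ observations.

\section{Examples}\label{s6}

\subsection{Symmetric Contamination}

Reflecting the sample reflects the law of each of our estimators. If $H$ is centrally symmetric about $\theta$, then (\ref{centre}) gives $t(G)=\theta$. Theorem \ref{level} then concerns the model parameter itself. This covers the distributions in Proposition \ref{dpd}.

\subsection{Two Samples with a Common Error Law}

Let $T$ and $T'$ be computed from independent samples of size $n$ from $G(\cdot-h)$ and $G$, where $G\in\cP_\eps$ need not be symmetric. By equivariance their centres differ by exactly $h$. In the setting of Theorem \ref{upper}, the proof of Theorem \ref{level} applies to $(T-T')/\sqrt2$. It shows that the distribution function of $(n/2)|L^T(T-T')|^2$ is within $C(r\rho)^{1/3}$ of that of $\chi_r^2(n|L^Th|^2/2)$. Shifts of order $n^{-1/2}$ are thus detected even when the bias of each estimate is much larger. The test needs only the two reported vectors.

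\subsection{Exponential Families}

Suppose that the sufficient statistic $s(X)\in\mathbb R^p$ of an exponential family has covariance at most $I_p$ on the parameter set. Contaminating $X$ contaminates $s(X)$ by the same fraction. Theorem \ref{heavy} and Corollary \ref{blocks} therefore apply to the vectors $s(X_i)$, with $\theta$ the mean value parameter.

\section{Concluding Remarks}\label{s7}

For a normal mean, the factor $1+\eps p$ of the density power divergence tests is a property of those tests and is not forced by the problem. In the range (\ref{range}), the excess that no equivariant estimator can avoid has order $\eps\log(1/\eps)+p/n$.

Three questions remain open. We have not found the sharp constants, and $C_1$ and $\eps_0$ have not been calibrated for numerical use. The semidefinite estimator has the bound $1+C\sqrt\eta$, and we do not know whether $1+C\eta$ is possible in polynomial time. Finally, our weights do not involve the parameter, so general estimating equations, including regression, need a further idea.

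\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Basu, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Generalized Wald-type tests based on minimum density power divergence estimators. \emph{Statistics} 50.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Brown, G., Hopkins, S. and Smith, A. (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.

Collins, J. R. (1986). Maximum asymptotic variances of trimmed means under asymmetric contamination. \emph{Ann. Statist.} 14.

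Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in $\eps$-contamination models. \emph{Ann. Statist.} 13.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.} 48.

Donoho, D. L. and Montanari, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

Fraiman, R., Yohai, V. J. and Zamar, R. H. (2001). Optimal robust M-estimates of location. \emph{Ann. Statist.} 29.

Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Influence analysis of robust Wald-type tests. \emph{J. Multivariate Anal.} 147. arXiv:1406.6519.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

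Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Kitamura, Y., Otsu, T. and Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. \emph{Econometrica} 81.

Kothari, P., Manurangsi, P. and Velingker, A. (2022). Private robust estimation by stabilizing convex relaxations. \emph{COLT}.

Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. \emph{FOCS}.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} 22.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9.

Salibian-Barrera, M. and Zamar, R. H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. \emph{Ann. Statist.} 32.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.

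Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y. and Stemmer, U. (2022). FriendlyCore: practical differentially private aggregation. \emph{ICML}.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par}

\appendix
\section{Appendix}

By equivariance we take $\theta=0$. For a vector $u$ and an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and is zero elsewhere. Constants are fixed in the following order: $C_1$, then the constant $C_0$ of Appendix \ref{Astab}, and finally $\eps_0$.

\subsection{Proof of Proposition \ref{dpd}}\label{Adpd}

Symmetry makes $0$ a root. The sandwich matrix is $J^{-1}KJ^{-1}$, where
\[
J=E_G\big[(I_p-\beta XX^T)e^{-\beta|X|^2/2}\big],\qquad K=E_G\big[XX^Te^{-\beta|X|^2}\big].
\]
Both matrices have the eigenvector $v$. The eigenvalues are $(1-\eps)(1+\beta)^{-1-p/2}$ and $(1-\eps)(1+2\beta)^{-1-p/2}+\eps/(e\beta)$, respectively. The ratio of variances is therefore
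\[
\frac1{1-\eps}+\frac{\eps}{(1-\eps)^2}\,\frac{(1+2\beta)^{1+p/2}}{e\beta}.
\]
The last fraction is smallest at $\beta=1/p$, where it equals $p(1+2/p)^{1+p/2}/e\ge p$.

\subsection{A Variance Inequality for Random Weights}

Let $z_1,\dots,z_n$ be independent random elements of a Polish space. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of the $z_i$. For configurations $w=(z_i,U_i)_{i\le n}$ put
\[
d(w,w')^2=\sum_{i:z_i=z_i'}(U_i-U_i')^2+\sum_{i:z_i\ne z_i'}(U_i^2+U_i'^2).
\]
This is the Euclidean distance between the vectors that assign the weight $U_i$ to the index $(i,z_i)$. Hence $d$ is a bounded pseudometric.

\begin{lemma}\label{Lvar}
Let $f$ be a real Borel function that is $\ell$-Lipschitz for $d$ on a nonempty Borel set $\cE$. There is a random variable $F$, equal to $f$ on $\cE$, with $\Var F\le\ell^2/2$ and $E(F-EF)^4\le2\ell^4$.
\end{lemma}

\begin{proof}
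Take McShane's extension $F(w)=\inf_{w'\in\cE}\{f(w')+\ell d(w,w')\}$. It is bounded and $\ell$-Lipschitz. Its strict sublevel sets are projections of Borel sets, so it is universally measurable.

Let $F_i$ be its value when $U_i$ is set to zero. By the definition of $d$, $F_i$ does not depend on $(z_i,U_i)$. The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\Var F\le\sum_iE(F-F_i)^2$. A Lipschitz function $g$ on $[0,1]$ satisfies $\{g(u)-g(0)\}^2\le u\int_0^1g'^2$. Hence
\[
\Var F\le\tfrac12E\sum_i(\partial F/\partial U_i)^2\le\ell^2/2,
\]
because $F$ is $\ell$-Lipschitz in $U$ for fixed $z$. The first inequality also holds with $(F-EF)^2$ in place of $F$. It gives $\Var\{(F-EF)^2\}\le2\ell^2\Var F\le\ell^4$, and the fourth moment bound follows.
\end{proof}

We apply this lemma to one run, with $z_i$ consisting of $X_i$, $\xi_i$ and the label that places $i$ in $\cI$ or $\cO$.

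\subsection{Stability of One Run}\label{Astab}

For $T^C$ we redefine $k=\eps^{-1/2}$. In all three cases we then have
\begin{equation}\label{krho}
k\sqrt\eps\le6\sqrt\rho,
\end{equation}
where for $T^B$ we use $p\le n$, so that $\eta\le2$. For weights $u_i$ and points $x_i$ write
\[
[u]_{x,h}=\sup_v\Big\{\sum_iu_i^2(|v^Tx_i|-h)_+^2\Big\}^{1/2}.
\]
The triangle inequality gives
\begin{equation}\label{tri}
[u]_{x\pm y,h+h'}\le[u]_{x,h}+[u]_{y,h'},\qquad [u]_{x,0}\le[u]_{x,h}+h|u| .
\end{equation}
Call a configuration \emph{regular} if
\begin{itemize}
\item[(R1)] $|U|^2\ge n/4$ and $|\cO|\le C_0\eps n$;
\item[(R2)] $[a_\cI]_{X,k}+[a]_{\xi,k}\le C_0k\sqrt\eps$;
\item[(R3)] $\|aa^T-B\|_F\le C_0\sqrt\eps$ and $[B]_{4k}\le C_0\sqrt\rho$.
\end{itemize}
Condition (R1) implies $a_i^2\le4/n$ and $|a_\cO|^2\le4C_0\eps$. Write the output of the run as $\mu+R$, where
\[
\mu=\sum_{i\in\cI}a_i^2X_i/|a_\cI|^2 .
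\]

\begin{lemma}\label{Lstab}
On regular configurations, $|c|^2\ge1/2$, $|c_\cO|^2\le C\eps$ and $|R|\le C\sqrt{\eps\rho}$. For any two regular configurations,
\[
|R(w)-R(w')|\le C\sqrt{\rho/n}\;d(w,w').
\]
\end{lemma}

\begin{proof}
\emph{Step 1: little weight is altered.} Clipping each $B_{ij}$ to $[0,a_ia_j]$ preserves the constraint and does not increase the distance to $aa^T$. By uniqueness of the projection, $0\le B_{ij}\le a_ia_j$.

The rows of $aa^T$ have norms $a_i$, so $|a-b|\le\|aa^T-B\|_F$. If $c_i<a_i$, then $b_i<3a_i/4$ and hence $a_i<4(a_i-b_i)$. Thus the set $D=\cO\cup\{i:c_i<a_i\}$ satisfies
\begin{equation}\label{small}
|a_D|^2\le C\eps .
\end{equation}
This proves the first two assertions.

\emph{Step 2: the final weights have light tails.} Fix $v$, and let $J=\{j\in\cI:|v^TY_j|\le3k\}$. By (R2) and (\ref{tri}), $[a_\cI]_{Y,2k}\le C_0k\sqrt\eps$. Therefore $|a_{J^c}|^2\le(C_0^2+4C_0)\eps\le1/8$. If $c_i>0$, then $b_i>a_i/2$, and
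\[
\sum_{j\in J}B_{ij}^2\ge b_i^2-a_i^2|a_{J^c}|^2\ge a_i^2/8\ge c_i^2/8 .
\]
For $j\in J$ we have $|v^T(Y_i-Y_j)|-4k\ge|v^TY_i|-7k$. Summing over $i$ and taking the supremum over $v$ gives $[c]_{Y,7k}\le\sqrt8\,[B]_{4k}$. Since $X=Y-\xi$ and $c\le a$, it follows that $[c]_{X,8k}\le C\sqrt\rho$. With (R2), (\ref{krho}) and (\ref{tri}), this yields
\begin{equation}\label{res}
[c_K]_{X,0}+[a_{\cI\cap K}]_{X,0}\le C\sqrt\rho\,\big(1+|a_K|/\sqrt\eps\big)
\quad\text{for every index set }K .
\end{equation}

\emph{Step 3: the size of $R$.} Put $e_i=c_i^2-(a_\cI)_i^2$, which vanishes outside $D$. With $q=\sum_ie_iX_i$ and $s=\sum_ie_i$,
\begin{equation}\label{R}
R=(q-s\mu)/|c|^2 .
\end{equation}
By (\ref{small}), (\ref{res}) and the Cauchy--Schwarz inequality, $|s|\le C\eps$ and $|q|\le C\sqrt{\eps\rho}$. Also $[a_\cI]_{X,0}\le Ck$, so $|\mu|\le Ck$. Now (\ref{krho}) gives $|R|\le C\sqrt{\eps\rho}$.

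\emph{Step 4: two configurations.} Place $w$ and $w'$ on the common index set $\{(i,z_i)\}\cup\{(i,z_i')\}$, giving weight zero to absent points. Since $0\le B_{ij}\le a_ia_j$, points of weight zero do not affect a run. Hence $B$ and $B'$ are projections on the same convex set.

Let $h=|a-a'|$. By (R1), $h\le4d(w,w')/\sqrt n$. Projections on a convex set are nonexpansive, so
\[
|b-b'|\le\|B-B'\|_F\le\|aa^T-a'a'^T\|_F\le2h,\qquad |c-c'|\le10h .
\]
It remains to show that $|R-R'|\le C\sqrt\rho\,h$. If $h\ge\sqrt\eps$, this follows from Step 3. Otherwise put $K=D\cup D'$. By (\ref{small}), $|a_K|+|a'_K|\le C\sqrt\eps$. Furthermore,
\[
|e_i-e_i'|\le\big\{|c_i-c_i'|(c_i+c_i')+|a_i-a_i'|(a_\cI+a'_\cI)_i\big\}1\{i\in K\}.
\]
The Cauchy--Schwarz inequality and (\ref{res}) give $|q-q'|\le C\sqrt\rho\,h$ and $|s-s'|\le C\sqrt\eps\,h$. Factoring $a_i^2-a_i'^2$ in the same way gives
\begin{equation}\label{mu}
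|\mu-\mu'|\le C\big([a_\cI]_{X,0}+[a'_\cI]_{X,0}\big)h\le Ckh .
\end{equation}
Finally, $\big||c|^2-|c'|^2\big|\le20h$. Inserting these bounds in (\ref{R}), we get
\[
|R-R'|\le C(\sqrt\rho+k\sqrt\eps+k\eps+\sqrt{\eps\rho})h\le C\sqrt\rho\,h .
\]
\end{proof}

\subsection{Regularity under the Normal Model}

\begin{lemma}\label{Lreg}
In the setting of Theorem \ref{upper}, with probability at least $1-N^{-101}$ a run is regular and satisfies $|\mu|\le C\sqrt{(p+\log n)/n}$.
\end{lemma}

\begin{proof}
Each bound below fails with probability at most $N^{-110}$ if its constant is large enough. Since $\log N\le\eps n\le\eps_0n$, (R1) follows from the inequalities of Hoeffding and Chernoff. Condition on labels and weights that satisfy (R1). Then $\mu$ is centred normal with covariance at most $CI_p/n$, which gives the bound on $|\mu|$.

Let $g_i$ be at most $n$ independent standard normal vectors. The function
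\[
\psi(u)=\Big\{\sum_i(|u^Tg_i|-k)_+^2\Big\}^{1/2}
\]
is convex. The unit ball lies in the convex hull of $2\mathcal V$, where $\mathcal V$ is a $1/2$-net of the sphere with at most $5^p$ points. For $v\in\mathcal V$, the variable $\psi(2v)/2$ is a $1$-Lipschitz function of the $g_i$. Its mean is at most $\eps\sqrt n$, because
\[
E(|v^Tg_1|-k/2)_+^2\le e^{-k^2/8}\le\eps^2 .
\]
Gaussian concentration and a union bound give
\[
\sup_v\psi(v)\le C\big(\eps\sqrt n+\sqrt{p+\log N}\big)\le C\sqrt{n\eta}.
\]
Apply this to $(X_i)_{i\in\cI}$ and to $(\xi_i)$. As $a_i^2\le4/n$ and $k\sqrt\eps=4\sqrt\eta$, we obtain (R2). For $A=a_\cI a_\cI^T$ we also obtain
\begin{equation}\label{feas}
[A]_{4k}\le2[a_\cI]_{Y,2k}\le C\sqrt\eta,\qquad \|aa^T-A\|_F\le\sqrt2\,|a_\cO|\le C\sqrt\eps .
\end{equation}
These constants do not depend on $C_1$. For $T^A$, the matrix $A$ is therefore feasible when $C_1$ is large, and (R3) follows.

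Now consider $T^B$. Bernstein's inequality and a net, as in the proof of Theorem 4.6.1 of Vershynin (2018), give
\[
\Big\|\sum_{i\in\cI}a_i^2(Y_iY_i^T-2I_p)\Big\|_{\rm op}+\Big|\sum_{i\in\cI}a_i^2Y_i\Big|\le C\sqrt\eta .
\]
For any $v$, put $y_{ij}=|v^T(Y_i-Y_j)|$. Then
\[
\sum_{i,j}A_{ij}^2y_{ij}^2=2|a_\cI|^2\sum_{i\in\cI}a_i^2(v^TY_i)^2-2\Big(\sum_{i\in\cI}a_i^2v^TY_i\Big)^2
\]
differs from $4$ by at most $C\sqrt\eta$. Thus $A$ is again feasible. This gives the first part of (R3), and also $\|A-B\|_F\le C\sqrt\eps$. By the triangle inequality and (\ref{feas}),
\[
\Big\{\sum B_{ij}^2\min(y_{ij},4k)^2\Big\}^{1/2}
\ge\Big\{\sum A_{ij}^2y_{ij}^2\Big\}^{1/2}-[A]_{4k}-4k\|A-B\|_F\ge2-C\sqrt\eta .
\]
Since $(y-4k)_+^2\le y^2-\min(y,4k)^2$ for $y\ge0$, we conclude that
\[
[B]_{4k}^2\le(2+C_1\sqrt\eta)^2-(2-C\sqrt\eta)_+^2\le C\sqrt\eta=C\rho .
\]
\end{proof}

\subsection{Integration by Parts with an Exceptional Event}

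The following lemma is used for both the upper and the lower bound.

\begin{lemma}\label{Lparts}
Let $(\tau_t)_{t\in\mathbb R}$ be a group of measurable bijections of a probability space. Suppose that the law of $\tau_tw$ has density $\Lambda_t$, and that a random variable $S$ satisfies
\[
|\log\Lambda_t-tS|\le nt^2,\qquad Ee^{tS}\le e^{n^2t^2}\qquad(t\in\mathbb R).
\]
Let $\Var Y\le N^2$, $|\Gamma|\le1$ and $P(\cE)\ge1-\delta$. Suppose that $Y(\tau_tw)-Y(w)=t\Gamma(w)$ whenever $w$ and $\tau_tw$ both lie in $\cE$. Then $|\Cov(Y,S)-E\Gamma|\le CN^{-3}$.
\end{lemma}

\begin{proof}
Centre $Y$ and take $t=N^{-6}$. The assumptions give $\|\Lambda_{\pm t}\|_4\le2$ and $\|\Lambda_t-1-tS\|_2\le Cn^2t^2$. Hence
\[
t^{-1}E(Y\circ\tau_t-Y)=t^{-1}E\{Y(\Lambda_t-1)\}=\Cov(Y,S)+O(N^{-3}).
\]
Let $\mathcal A=\cE^c\cup\tau_{-t}\cE^c$. By H\"older's inequality, $\mathcal A$ and $\tau_t\mathcal A$ each have probability at most $3\delta^{3/4}$. By the same inequality,
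\[
E[|Y|+|Y\circ\tau_t|;\mathcal A]=E[|Y|;\mathcal A]+E[|Y|\Lambda_t;\tau_t\mathcal A]\le CN\delta^{3/16}\le CN^{-17}.
\]
Outside $\mathcal A$ the increment equals $t\Gamma$, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{Aupper}

Let $\cE_l$ be the event of Lemma \ref{Lreg} for run $l$, and put $\cE=\bigcap_{l\le n}\cE_l$. Then $P(\cE)\ge1-\delta$. Write $T=\bar\mu+\bar R$, where the bars denote averages over runs. The bounds asserted on $\cE$ follow from Lemmas \ref{Lstab} and \ref{Lreg}.

In particular $|T|\le N/2$ on $\cE$. The set $\mathcal B$ in (\ref{centre}) thus contains the ball of radius $N/2$ about the origin, and it lies in the ball of radius $3N/2$. Consequently
\begin{equation}\label{tclose}
|t(G)-E[T\mid\cE]|\le CN\delta .
\end{equation}

\emph{The remainder.} Fix $v$. By Lemmas \ref{Lvar} and \ref{Lstab} there are variables $F_l$, equal to $v^TR_l$ on $\cE_l$, with $\Var F_l\le C\rho/n$. Their average $\bar F$ satisfies the same bound.

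Given the labels, the weights $a_i^2/|a_\cI|^2$, $i\in\cI$, have mean $1/|\cI|$ and are independent across runs. Their sum of squares is at most $C/n$ under (R1), and at most one always. All these weights are independent of $(X_i)_{i\in\cI}$ given the labels. Hence $Q=v^T(\bar\mu-\bar X_\cI)$ has mean zero and $EQ^2\le C/n^2$. Its coefficients sum to zero, so it is uncorrelated with $v^T\bar X_\cI$. Since $\rho\ge1/n$, we have
\begin{equation}\label{dec}
v^TT=v^T\bar X_\cI+Q+\bar F\ \text{ on }\cE,\qquad \Var(Q+\bar F)\le C\rho/n .
\end{equation}
Conditioning on $\cE$ changes the mean of a variable by at most $2\sqrt\delta$ times its standard deviation. Together with (\ref{tclose}), this shows that $v^Tt(G)$, $E\bar F$ and $E[v^T\bar R\mid\cE]$ agree up to $CN^{-40}$. Now (\ref{rem}) follows from (\ref{dec}), and the bound on $t(G)$ follows from $|\bar R|\le C\sqrt{\eps\rho}$ on $\cE$.

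\emph{The cross term.} The Cauchy--Schwarz inequality in (\ref{dec}) would give only $1+C\sqrt\rho$ for small $\rho$. We improve this by using the noise $\xi_i$. Consider run $l$, and let $\tau_t$ add $tv$ to $X_i$ for $i\in\cI$ and to $\xi_i$ for $i\in\cO$. Then $\log\Lambda_t=tS-nt^2/2$, where
\[
S=\sum_{i\in\cI}v^TX_i+\sum_{i\in\cO}v^T\xi_i\sim\cN(0,n).
\]
Every $Y_i$ moves by $tv$, so $c$ does not change. The output moves by $tv|c_\cI|^2/|c|^2$, whereas $\mu$ moves by $tv$. Lemma \ref{Lparts} therefore applies to $F_l$ and $\cE_l$, with $\Gamma=-|c_\cO|^2/|c|^2$ on $\cE_l$ and $\Gamma=0$ elsewhere. By Lemma \ref{Lstab},
\[
|\Cov(F_l,S)|\le C\eps .
\]
Given labels with $\cI\ne\emptyset$, the variable $v^T\bar X_\cI-S/n$ is centred with variance $|\cO|/(n|\cI|)$. By (R1) its unconditional variance is at most $C\eps/n$. It follows that
\[
|\Cov(v^T\bar X_\cI,F_l)|\le C\eps/n+C\sqrt{\eps\rho}/n\le C\rho/n .
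\]
Also $\Var(v^T\bar X_\cI)\le(1+C\eps)/n$. Thus $v^T\bar X_\cI+Q+\bar F$ has variance at most $(1+C\rho)/n$, and
\[
\Var(v^TT\mid\cE)\le\frac{1+C\rho}{n(1-\delta)} .
\]
The event $\cE$ does not depend on $v$, and conditioning on it changes the law of $T$ by at most $\delta$ in total variation. This proves (\ref{main}).

\subsection{Proof of Theorem \ref{lower}}\label{Alower}

Suppose that $\sup_G\infl(T,G)<V$. We show that $V\ge1+c_*\eta$, and we may assume that $V\le2+p$. By maximal coupling, for each $G\in\cP_\eps$ there is a function $T_G$ of the sample and of auxiliary random numbers such that, under $G$,
\[
P(T_G\ne T)\le\delta,\qquad \Cov(T_G)\preceq VI_p/n .
\]
Let $\tau_t$ add $tv$ to all observations. In each of the three cases below, the logarithm of the density of an observation, given its label where labels are used, has a $2$-Lipschitz derivative along $v$. The scores are normal or bounded by $\sqrt n$. Hence Lemma \ref{Lparts} applies with the score $S$ of the sample, the event $\{T_G=T\}$ and $\Gamma=1$. It gives
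\begin{equation}\label{CR}
\Cov(v^TT_G,S)\ge1-CN^{-3}.
\end{equation}

\emph{The term $\eps\log(1/\eps)$.} Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $h$ solve $2\varphi(h)/h-2\Phi(-h)=\eps/(1-\eps)$, so that $h^2\sim2\log(1/\eps)$ as $\eps\to0$. The density
\[
(1-\eps)\varphi(x)\exp\{(|x|-h)_+^2/2\}
\]
has score bounded by $h$ and Fisher information $I_*=(1-\eps)\{1-2\Phi(-h)\}$ (Huber, 1964). The inequality $\Phi(-h)\ge h\varphi(h)/(1+h^2)$ gives $1-I_*\ge2\Phi(-h)\ge\eps h^2$.

Let the first coordinate have this density, and let the others be independent and standard normal. This law belongs to $\cP_\eps$. With $v$ the first basis vector, $\Var S=nI_*$, and (\ref{CR}) yields
\begin{equation}\label{low1}
V\ge(1-CN^{-3})^2/I_*\ge1+c_*\eps\log(1/\eps).
\end{equation}

\emph{A rare cluster.} For $z\ne0$ put $v=z/|z|$ and
\[
G_z=(1-1/n)\cN(0,I_p)+(1/n)\cN(z,I_p/2)\in\cP_\eps .
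\]
Let $\cI$ and $\cO$ now be the labels of this mixture. The score given the labels is
\[
S=\sum_{i\in\cI}v^TX_i+2\sum_{i\in\cO}v^T(X_i-z).
\]
It has conditional mean zero, and $ES^2=n+1$. Put $m_j(z)=E[v^TT_{G_z}\mid|\cO|=j]$. The events $|\cO|=0$ and $|\cO|=1$ each have probability at least $1/4$. We decompose the variance of $v^TT_{G_z}$ according to $|\cO|$, and bound the mean conditional variance by (\ref{CR}) and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{anova}
\frac Vn\ge\frac{(1-CN^{-3})^2}{n+1}+\frac{\{m_1(z)-m_0(z)\}^2}{8}.
\end{equation}
Let $g=\sup_z|m_1(z)-m_0(z)|$. We shall show that $g\ge c_*\sqrt p/n$.

\emph{A single outlier cannot be recognized.} Let $T_0$ be the version of $T$ for the law $\cN(0,I_p)$, and let $t_0$ be its mean under that law. Applying (\ref{CR}) to each coordinate gives $E\{\bar X^T(T_0-t_0)\}\ge p/(2n)$, where $\bar X$ is the sample mean.

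Now draw $z\sim\cN(0,I_p/2)$ and a uniform index $i$. Draw $X_i$ from $\cN(z,I_p/2)$ and the other observations from $\cN(0,I_p)$. Given $z$, this is a sample from $G_z$ conditioned on $|\cO|=1$. Unconditionally, it is a standard normal sample independent of $i$, and $E[z\mid X_1,\dots,X_n,i]=X_i/2$. Hence $\gamma(z)=E[v^T(T_0-t_0)\mid z]$ satisfies
\begin{equation}\label{gam}
E\{|z|\gamma(z)\}=\tfrac12E\{\bar X^T(T_0-t_0)\}\ge p/(4n).
\end{equation}

It remains to compare $T_0$ with $T_{G_z}$. Put $\pi(z)=P(T_0\ne T\mid z)$ and $s(z)^2=E[|T_0-t_0|^2\mid z]$. Then $E\pi(z)\le\delta$ and $Es(z)^2\le pV/n\le N^2$. Under $G_z$, the two versions differ with probability at most $5\delta$ given $|\cO|=0$, and at most $\pi(z)+4\delta$ given $|\cO|=1$. In both cases their projections on $v$ have conditional standard deviations at most $s(z)+N$.

If two variables have standard deviations at most $s$ and differ with probability $\pi\le1/2$, then their means differ by at most $4s\sqrt\pi$. This is seen by conditioning on the event that they agree. Therefore
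\[
|\gamma(z)|\le g+C\{s(z)+N\}\sqrt{\pi(z)+\delta}.
\]
When $\pi(z)+4\delta>1/2$, this inequality still holds because $|\gamma(z)|\le s(z)$. We multiply by $|z|$ and use H\"older's inequality and (\ref{gam}) to get
\[
p/(4n)\le\sqrt p\,g+C\sqrt p\,N\delta^{1/4}.
\]
Thus $g\ge c_*\sqrt p/n$, and (\ref{anova}) gives $V-1\ge c_*p/n-2/n$. By (\ref{low1}) and (\ref{range}), $2/n\le C(V-1)$. Hence $V-1\ge c_*p/n$, which together with (\ref{low1}) proves the theorem.

\subsection{Proof of Theorem \ref{level}}\label{Alevel}

Put $Z=|\cI|^{1/2}L^T\bar X_\cI$, replacing it by an independent standard normal vector if $\cI$ is empty. Then $Z\sim\cN(0,I_r)$. By Theorem \ref{upper},
\[
\sqrt n(L^TT-l_0)=\sqrt n\{L^Tt(G)-l_0\}+Z+e,\qquad E[|e|^2;\cE]\le Cr(\rho+\eps^2)\le Cr\rho .
\]
The densities of the central chi distributions are bounded by an absolute constant. So is the density of $\{\chi_r^2(\omega)\}^{1/2}$, which is a Poisson mixture of them. For every $u>0$, the distance in the theorem is therefore at most $Cu+Cr\rho/u^2+\delta$. Take $u=(r\rho)^{1/3}$.

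\subsection{Proofs of Theorem \ref{heavy} and Corollary \ref{blocks}}\label{Aheavy}

Move to $\cO$ every index with $|X_i|^2>p/\eps$. The labelled observations remain independent. By Markov's inequality, each belongs to $\cO$ with probability at most $2\eps$. Thus (R1) holds with probability at least $1-N^{-109}$, as before.

The matrices $X_iX_i^T1\{i\in\cI\}$ have norm at most $p/\eps$ and mean at most $I_p$. The matrix Chernoff inequality (Tropp, 2012) gives, for $u\ge e$,
\[
P\Big\{\lambda_{\max}\Big(\sum_{i\in\cI}X_iX_i^T\Big)\ge un\Big\}\le p\,(e/u)^{un\eps/p}.
\]
Since $n\eps/p\ge\log N$, we may therefore assume that $[a_\cI]_{X,0}\le C$. This gives (R2), because $\xi=0$ and $k\sqrt\eps=1$. It also makes $a_\cI a_\cI^T$ feasible for large $C_1$, which gives (R3) with $\rho=1$.

Next consider the vectors $U_i^2X_i1\{i\in\cI\}$. They have norm at most $\sqrt{p/\eps}$ and mean squared norm at most $p$. Their mean has norm at most $\sqrt\eps$, by the Cauchy--Schwarz inequality applied to the discarded part of the clean law. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-N^{-110}$ their sum has norm at most
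\[
n\sqrt\eps+C\sqrt{np\log N}+C\sqrt{p/\eps}\,\log N\le Cn\sqrt\eps .
\]
In that case $|\mu|\le C\sqrt\eps$.

Let $\cE$ be the intersection of these events. On $\cE$, Lemma \ref{Lstab} gives $|T|\le C\sqrt\eps$, so (\ref{tclose}) holds and $|t(G)|\le C\sqrt\eps$. By Lemma \ref{Lstab} and the first inequality in (\ref{mu}), $T=\mu+R$ is $(C/\sqrt n)$-Lipschitz on $\cE$. Lemma \ref{Lvar} extends $v^TT$ to a variable with variance at most $C/n$ and fourth central moment at most $C/n^2$. Its mean is within $CN^{-40}$ of $v^Tt(G)$, as in Appendix \ref{Aupper}. This proves Theorem \ref{heavy}.

For the corollary, replace $T_j$ by $t_m(G)$ outside the event $\cE$ of its block. This changes the statistic with probability at most $M(mp)^{-100}$, which tends to zero. The vectors $\sqrt m\{Z_j-L^Tt_m(G)\}$ are then independent and identically distributed. They have bounded fourth moments, covariance between $I_r$ and $CI_r$, and, by (\ref{tclose}), mean $o(M^{-1/2})$. Both assertions follow from Lyapunov's central limit theorem for their mean and Chebyshev's inequality for their sample covariance.

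\end{document}
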